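\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{Power-Law Variance Profiles and the Cost of Approaching the Information-Theoretic Limit of Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With an i.i.d.\ Gaussian sensing matrix, message passing generally needs a measurement rate strictly above the information dimension $d$ of the signal. We determine, up to constant factors, what it costs to close this gap by choosing the variance profile of the matrix. The results hold for all Bernoulli--Gaussian priors and for every prior satisfying a single-crossing and integrability condition. They are governed by one exponent $\alpha$, the reciprocal of the zero of a Mellin transform built from the scalar MMSE function. For the state evolution of Bayes-matched approximate message passing, we prove three statements. Giving column $j$ a variance proportional to $(j/N)^\alpha$ drives the noiseless error to zero at every rate above $d$, without spatial coupling. Among all uniformly elliptic profiles, the smallest ratio of largest to smallest variance that does so at rate $d+\epsilon$ is $\Theta(\epsilon^{-\alpha})$. At rate exactly $d$, the smallest mean-squared error over all profiles is $\Theta(\snr^{-1/(1+\alpha)})$, whereas profiles that share the measurements evenly among the columns, including band-coupled ones, need $\snr\ge e^{c/\epsilon}$ to reach a small error at rate $d+\epsilon$. For Bernoulli--Gaussian signals we also prove a converse for every matrix, every dimension and every decoder. Consequently, the signal-to-noise ratio needed for excess rate $\epsilon$ and support error rate $\epsilon$ lies between constant multiples of $(\epsilon\log(1/\epsilon))^{-\alpha}$ and $\epsilon^{-\alpha-1}$. We do not close this last gap.
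\end{abstract}

\section{Introduction}

\subsection{Motivation}
Consider recovering a vector $\bm x\in\mathbb R^N$ with i.i.d.\ entries from $M\approx\delta N$ measurements $\bm y=\bm A\bm x+\bm w$. For mixed discrete--continuous priors, the limiting rate for stable recovery is the R\'enyi information dimension $d$ \cite{WV12}. With an i.i.d.\ Gaussian matrix, approximate message passing (AMP) \cite{DMM09,BM11} generally stops at a larger rate. The known remedy is spatial coupling, in which the entry variances form a long band and decoding spreads from a seed \cite{KMSSZ12,DJM13}. Thus the variance profile of the matrix can decide whether message passing succeeds.

Xiao and Slock \cite{XS26} study diagonal expectation propagation (EP) for a general \emph{uniformly elliptic} profile, meaning that all variances are within a fixed ratio of each other. They ask which effective channels such a profile produces. This suggests a design question: over all profiles, how good can these channels be? In particular, how large a variance ratio, and how large a signal-to-noise ratio (SNR), are needed to operate within $\epsilon$ of the limit $d$?

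Existing results point to an exponential cost. For i.i.d.\ matrices, the excess rate for approximate support recovery decays only like $1/\log\snr$, even with optimal decoding \cite{RG12,RG13}. We show below that message passing with band coupling also needs an SNR exponential in $1/\epsilon$. The optimal cost, however, is polynomial. It is attained by rescaling the columns of an i.i.d.\ matrix according to a power law.

\subsection{Proof Strategy and Main Technical Difficulty}
Let $m(\pi)$ be the minimum mean-squared error (MMSE) of one signal coordinate observed at precision $\pi$. In state evolution, such a coordinate uses up $g(\pi)=\pi m(\pi)$ measurements. For a sparse prior, $g$ starts at zero, overshoots $d$, and returns to $d$ from above. The overshoot is what stops AMP. If the columns have different powers, the weak ones use less than $d$ and can pay for the overshoot of the strong ones. Under a power law this balance is the same at every scale, and it reduces to the sign of a Mellin transform of $g-d$.

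The difficulty lies in the converses. A general profile has infinitely many degrees of freedom, and its state evolution may carry decoding waves. We show that every iterate nevertheless satisfies a \emph{scale inequality} that involves the profile only through the current precisions and one nonnegative noise term. Integrating it against a suitable increasing weight produces the same Mellin transform.

An arbitrary matrix has no state evolution. For Bernoulli--Gaussian signals, however, the channel to one coordinate is exactly Gaussian once the rest of the support is revealed. Its precision is the diagonal EP cavity precision computed with the true site variances. We combine these precisions with the conditional entropy of the support into a quantity that is monotone in the SNR for every matrix.

\subsection{Related Work}
Wu and Verd\'u \cite{WV12} identified $d$ as the threshold for stable recovery. Krzakala et al.\ \cite{KMSSZ12} proposed coupled profiles that approach it with message passing, and Donoho, Javanmard and Montanari \cite{DJM13} proved that they do. These are achievability results, with a profile chosen according to the gap. They give no lower bound over the class of profiles. State evolution under variance profiles is established in \cite{JM13,BHX25}.

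Unequal power is a classical aid to iterative decoding, both in multiuser detection \cite{CMT04} and in sparse superposition codes \cite{JB14,RGV17}. In compressed sensing it has been used for signals with nonuniform sparsity \cite{ZD14}. Our construction applies this idea to identically distributed coordinates. To our knowledge, the power law, its exponent and the matching converses are new.

Reeves and Gastpar \cite{RG12,RG13} give the closest information-theoretic bounds for approximate support recovery. We borrow their device of discarding a fraction of the columns. Our proof of the scale inequality starts from the standard potential function of threshold-saturation theory \cite{DJM13,YJNP14}. We use the measurement model of \cite{XS26}, but none of its results.

\subsection{Contributions}
The first contribution is a single profile, independent of the rate and the noise, with which AMP works at every rate above $d$. Besides the priors of Assumption~\ref{as:prior}, this covers every finite-variance mixture of finitely many atoms and a bounded density.

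The second is the solution, up to constants, of two design problems for state evolution under Assumption~\ref{as:prior}: the smallest variance ratio at a given rate, and the smallest error at the critical rate for a given SNR. Both converses cover all bounded profiles, so spatial coupling cannot improve either exponent.

The third is a non-asymptotic converse for Bernoulli--Gaussian support recovery with any matrix and any decoder. It places the optimal SNR exponent in $[\alpha,\alpha+1]$, where $\alpha\to\infty$ as the signal becomes sparse.

\subsection{Organization}
Sections~\ref{sec:prelim} and~\ref{sec:model} set up the model and define $\alpha$. Section~\ref{sec:main} states the results. Section~\ref{sec:scale} proves the scale inequality, Section~\ref{sec:cons} proves the design theorems, and Section~\ref{sec:all} treats arbitrary matrices. The appendices contain the scalar estimates.

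\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Vectors and matrices are bold. For a function $F$ on $[0,1]$ we write $\av F=\int_0^1F(u)\,du$, and $|E|$ is the Lebesgue measure of $E\subset[0,1]$. Logarithms are natural, and $h$ is the binary entropy function. The constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the prior.

\subsection{Definitions}
\begin{definition}[Variance profile]
A profile is a bounded measurable function $s:[0,1]^2\to[0,\infty)$ whose row means $\bar s(r)=\int_0^1s(r,u)\,du$ are positive. The associated matrix has independent entries
\[
A_{ij}\sim\mathcal N\bigl(0,\;s(i/M,j/N)/N\bigr),\qquad M/N\to\delta .
\]
The \emph{dynamic range} is $\kappa(s)=\sup s/\inf s$, and $s$ is uniformly elliptic if $\kappa(s)<\infty$. At noise variance $\sigma^2>0$, the profile \emph{has SNR at most $\snr$} if $\iint s\le\sigma^2\snr$.
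\end{definition}

The last condition is the limiting form of $\|\bm A\|_F^2\le M\sigma^2\snr$. It constrains only the total power.

\begin{definition}[Scalar channel]
Let $X\sim P_X$ have finite positive variance, and let $Y_\pi=\sqrt\pi X+Z$ with $Z\sim\mathcal N(0,1)$ independent of $X$. Set
\[
m(\pi)=\E\bigl(X-\E[X\mid Y_\pi]\bigr)^2,\qquad g(\pi)=\pi m(\pi),\qquad I(\pi)=I(X;Y_\pi),
\]
and, for $0<v\le m(0)$,
\[
\Psi(v)=\sup_{\pi\ge0}\{2I(\pi)-\pi v\}.
\]
\end{definition}

\subsection{Results}
We use the following standard facts \cite{GSV05,GWSV11}. The function $m$ is continuous, positive and strictly decreasing. Moreover, $0\le g\le1$ and $2I'=m$. It follows that
\begin{equation}\label{eq:leg}
\Psi(v)+\pi v\ge2I(\pi),\quad\text{with equality if }v=m(\pi),
\qquad\text{and}\qquad \Psi'(v)=-m^{-1}(v).
\end{equation}

\section{System Model and Message Passing}\label{sec:model}

\subsection{Assumptions}
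We observe $\bm y=\bm A\bm x+\bm w$. The entries of $\bm x$ are i.i.d.\ with law $P_X$, the noise is $\bm w\sim\mathcal N(\bm0,\sigma^2\bm I_M)$, and $\bm A,\bm x,\bm w$ are independent.

\begin{assumption}[Single crossing and integrability]\label{as:prior}
There are $d\in(0,1)$ and $\pi_0>0$ such that $g<d$ on $(0,\pi_0)$ and $g>d$ on $(\pi_0,\infty)$. Moreover, the Mellin transform
\[
\mathcal M(\gamma)=\int_0^\infty\bigl(g(\pi)-d\bigr)\pi^{\gamma-1}\,d\pi
\]
satisfies $0<\mathcal M(b)<\infty$ for some $b\in(0,1]$.
\end{assumption}

The assumption implies $2I(\pi)/\log\pi\to d$, so $d$ is the information dimension of $P_X$ \cite{WV12}. The function
\[
\gamma\longmapsto\pi_0^{-\gamma}\mathcal M(\gamma)=\int_0^\infty(g(\pi)-d)(\pi/\pi_0)^\gamma\,\frac{d\pi}\pi
\]
is continuous and strictly increasing on $(0,b]$. It tends to $-\infty$ as $\gamma\downarrow0$, because $g(0)=0$. Hence it has exactly one zero.

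\begin{definition}[Critical exponent]
Let $\beta\in(0,b)$ be the zero of $\mathcal M$, and put $\alpha=1/\beta>1$.
\end{definition}

The function $x\mapsto\int_0^x(d-g)\pi^{\beta-1}d\pi$ first increases and then decreases to zero. Therefore
\begin{equation}\label{eq:partial}
\int_0^x\bigl(d-g(\pi)\bigr)\pi^{\beta-1}\,d\pi\ge0\qquad\text{for all }x\ge0 .
\end{equation}

\begin{proposition}[Bernoulli--Gaussian priors]\label{prop:bg}
For every $\rho\in(0,1)$, the prior $(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$ satisfies Assumption~\ref{as:prior} with $d=\rho$. Its exponent satisfies $\alpha>\max\{2,\,2h(\rho)/\rho\}$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:bg}.
\end{IEEEproof}

For this prior, let $H_1(\pi)$ be the conditional entropy of $\bm1\{X\ne0\}$ given $Y_\pi$. Let $e(\pi)$ be the smallest error probability in guessing this indicator from $Y_\pi$. Both are nonincreasing, and $e\le H_1/(2\log2)$.

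\subsection{State Evolution}
For a function $v$ on $[0,1]$, put $\omega[v](r)=\sigma^2+\int_0^1s(r,u)v(u)\,du$. Starting from $v^0\equiv m(0)$, define
\begin{equation}\label{eq:se}
\omega^t=\omega[v^t],\qquad
\pi^t(u)=\delta\int_0^1\frac{s(r,u)}{\omega^t(r)}\,dr,\qquad
v^{t+1}=m(\pi^t).
\end{equation}
The mean-squared error is $D_t=\av{m(\pi^t)}$. For a Bernoulli--Gaussian prior, the support error rate is $P_t=\av{e(\pi^t)}$. The recursion is monotone, so $v^{t+1}\le v^t$, and $D_t,P_t$ decrease to limits $D_\infty,P_\infty$. Integrating $\omega^t/\omega^t=1$ over the rows gives
\begin{equation}\label{eq:budget}
\av{\pi^tv^t}+\zeta_t=\delta,\qquad
\zeta_t:=\delta\int_0^1\frac{\sigma^2}{\omega^t(r)}\,dr .
\end{equation}
By induction, $v^t>0$ and $\pi^t<\infty$ almost everywhere, also when $\sigma=0$.

\begin{theorem}[External input: state evolution of AMP]\label{thm:ext}
Suppose that $P_X$ has finite moments and that $y\mapsto\E[X\mid Y_\pi=y]$ is Lipschitz, uniformly over bounded $\pi$, as holds for Bernoulli--Gaussian priors. Let $s$ be constant on the cells of a finite uniform grid, or let $s(r,u)=p(u)$ with $p$ continuous. For fixed $t$ and $N\to\infty$, Bayes-matched AMP produces statistics $Y_j^t$ such that the empirical law of $(j/N,x_j,Y_j^t)$ converges in probability to the law of
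\[
\bigl(U,\;X,\;\sqrt{\pi^t(U)}\,X+Z\bigr),
\]
where $U$ is uniform on $[0,1]$ and independent of $(X,Z)$. Its mean-squared error converges in probability to $D_t$.
\end{theorem}

The first case is proved in \cite{DJM13,JM13}. The second is the theorem of \cite{BMN20}, applied to an i.i.d.\ matrix and the signal with entries $\sqrt{p(j/N)}\,x_j$.

\begin{remark}[Scope]
Theorems~\ref{thm:power}--\ref{thm:bal} below concern the recursion \eqref{eq:se}. Theorem~\ref{thm:ext} translates them into statements about AMP, with $N\to\infty$ before $t\to\infty$. We make no claim about the iterates of diagonal EP. Theorem~\ref{thm:all} does not use state evolution.
\end{remark}

\section{Main Results}\label{sec:main}

\begin{table}[h]
\centering
\caption{Where the results are proved.}
\begin{tabular}{lll}
\toprule
Result & Content & Proof\\
\midrule
Theorem~\ref{thm:power} & One profile works at every rate above $d$ & Section~\ref{sub:power}\\
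Theorem~\ref{thm:scale} & Scale inequality for all profiles & Section~\ref{sec:scale}\\
Theorems~\ref{thm:range} and~\ref{thm:snr} & Optimal dynamic range and SNR & Sections~\ref{sub:range} and~\ref{sub:snr}\\
Theorem~\ref{thm:bal} & Balanced profiles need exponential SNR & Section~\ref{sub:bal}\\
Theorem~\ref{thm:all} & Converse for all matrices and decoders & Section~\ref{sec:all}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Power-Law Profile}
For a constant profile and $\sigma=0$, the recursion stalls whenever $\delta<\sup g$. Under Assumption~\ref{as:prior}, this threshold exceeds $d$. A power law removes the gap.

\begin{theorem}[Power-law profile]\label{thm:power}
Let $s(r,u)=u^a$. Suppose that one of the following holds.
\begin{enumerate}
\item Assumption~\ref{as:prior} holds and $a=\alpha$.
\item The prior has finite variance, puts mass $1-d$ on finitely many atoms and mass $d\in(0,1)$ on a bounded density, and $a>1$ is large enough, depending on the prior.
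\end{enumerate}
Then, for all $\delta>d$, $\sigma\ge0$ and $t\ge0$,
\[
\omega^{t+1}\le\sigma^2+\frac d\delta\,\omega^t,
\qquad
D_t\le C\left[\Bigl(\frac d\delta\Bigr)^t+\frac{\sigma^2}{\delta-d}\right]^{1/a},
\]
where $C$ depends only on the prior and on $a$.
\end{theorem}

In particular, at rate $d+\epsilon$ and without noise, error $D$ is reached after $O(\epsilon^{-1}\log(1/D))$ iterations.

\subsection{General Scale Inequality}
The next theorem restricts the effective channels that any profile can produce. If all their precisions are multiplied by $\theta$, the information they carry falls by at most $\frac12\log(1/\theta)$ per measurement.

\begin{theorem}[Scale inequality]\label{thm:scale}
For every prior with finite positive variance, every profile, and all $\delta>0$, $\sigma\ge0$, $t\ge0$ and $\theta\in(0,1)$,
\begin{equation}\label{eq:scale}
2\av{I(\pi^t)-I(\theta\pi^t)}+(1-\theta)\zeta_t\le\delta\log\frac1\theta .
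\end{equation}
\end{theorem}

\subsection{Consequences: Optimal Dynamic Range and Optimal SNR}
\begin{theorem}[Optimal dynamic range]\label{thm:range}
Suppose Assumption~\ref{as:prior} holds. Let $\sigma=0$ and $\delta=d+\epsilon$ with $0<\epsilon\le1$.
\begin{enumerate}
\item Every uniformly elliptic profile with $D_\infty=0$ has $\kappa(s)\ge c\,\epsilon^{-\alpha}$.
\item The profile $s(r,u)=\max\{u,\epsilon/2\}^\alpha$ has $\kappa(s)=(2/\epsilon)^\alpha$ and $D_\infty=0$.
\end{enumerate}
\end{theorem}

Thus no single uniformly elliptic profile works at all rates above $d$. The best threshold available with a large dynamic range $\kappa$ is $d+\Theta(\kappa^{-1/\alpha})$.

\begin{theorem}[Optimal SNR]\label{thm:snr}
Suppose Assumption~\ref{as:prior} holds. Let $\sigma>0$, $\snr\ge1$ and $\delta=d+\epsilon$ with $0\le\epsilon\le1$.
\begin{enumerate}
\item Every profile with SNR at most $\snr$ satisfies $\epsilon+D_\infty\ge c\,\snr^{-1/(1+\alpha)}$.
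\item Some profile of the form $s(r,u)=p(u)$, with $p$ continuous and SNR at most $\snr$, satisfies $D_\infty\le C\,\snr^{-1/(1+\alpha)}$.
\end{enumerate}
For Bernoulli--Gaussian priors, both statements also hold with $P_\infty$ in place of $D_\infty$.
\end{theorem}

At $\epsilon=0$ the two bounds match. To compare with spatial coupling, divide each row among the columns in proportion to their variances. The \emph{share} of column $u$ is
\[
\lambda(u)=\delta\int_0^1\frac{s(r,u)}{\bar s(r)}\,dr,\qquad\text{so that}\qquad\av\lambda=\delta .
\]
At rate $d+\epsilon$, call a profile \emph{balanced} if $\av{(d-\lambda)_+}\le\epsilon$. The constant profile is balanced. A band of width $W$ with $\Lambda$ column blocks and $\Lambda+W-1$ row blocks has $\lambda\ge\delta\Lambda/(\Lambda+W-1)$. It is therefore balanced whenever this interior rate is at least $d$.

\begin{theorem}[Balanced profiles need exponential SNR]\label{thm:bal}
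Under Assumption~\ref{as:prior} there is $c>0$ with the following property. Let $0<\epsilon\le c$ and $\snr\ge1$. If a balanced profile at rate $d+\epsilon$ has SNR at most $\snr$, and $D_t\le c$ for some $t$, then $\snr\ge e^{c/\epsilon}$.
\end{theorem}

\subsection{Converse for Arbitrary Matrices and Decoders}
\begin{theorem}[All linear measurements]\label{thm:all}
Let the prior be $(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$ with $0<\rho<1$. Let $\bm A$ be any real $M\times N$ matrix with
\[
M=(\rho+\epsilon)N,\qquad\|\bm A\|_F^2\le M\sigma^2\snr,
\]
where $0\le\epsilon\le1$, $\sigma>0$ and $\snr\ge1$. If an estimator of the support of $\bm x$ misclassifies an expected fraction $P$ of the coordinates, then
\[
\epsilon+h(P)\ge c\,\snr^{-1/\alpha}.
\]
The constant $c>0$ depends only on $\rho$.
\end{theorem}

\begin{corollary}\label{cor:it}
For this prior, let $\snr^*(\epsilon)$ be the infimum of the SNRs at which some sequence of matrices and decoders has $M/N\to\rho+\epsilon$ and $\limsup P\le\epsilon$. For all sufficiently small $\epsilon>0$,
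\[
c\,\bigl(\epsilon\log(1/\epsilon)\bigr)^{-\alpha}\le\snr^*(\epsilon)\le C\,\epsilon^{-\alpha-1}.
\]
The upper bound is attained by AMP.
\end{corollary}
\begin{IEEEproof}
The lower bound is Theorem~\ref{thm:all}. For the upper bound, use Theorems~\ref{thm:snr} and~\ref{thm:ext}, apply the optimal scalar test to each $Y_j^t$, and fix typical realizations of the matrices.
\end{IEEEproof}

\section{Proof of the Scale Inequality}\label{sec:scale}

\subsection{One-Sided Minimality of the Iterates}
The potential $\av{\Psi(v)}+\delta\int\log\omega[v]$ is known to decrease along state evolution. We need the stronger fact that each iterate minimizes it over all larger error functions.

\begin{lemma}\label{lem:min}
If $v^t\le v\le m(0)$, then
\[
\av{\Psi(v^t)-\Psi(v)}\le\delta\int_0^1\log\frac{\omega[v](r)}{\omega^t(r)}\,dr .
\]
\end{lemma}
\begin{IEEEproof}
Let $w^k=\min\{v,v^k\}$ for $0\le k\le t$. These functions decrease from $w^0=v$ to $w^t=v^t$. Using $\log x\ge1-1/x$ and $\omega[w^k]\le\omega^k$, we obtain
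\[
\delta\int\log\frac{\omega[w^k]}{\omega[w^{k+1}]}\,dr
\ge\delta\int\frac{\omega[w^k]-\omega[w^{k+1}]}{\omega^k}\,dr
=\av{\pi^k(w^k-w^{k+1})}.
\]
Wherever $w^{k+1}<w^k$, we have $w^{k+1}=v^{k+1}=m(\pi^k)$. At such a point, \eqref{eq:leg} gives
\[
\Psi(w^{k+1})+\pi^kw^{k+1}=2I(\pi^k)\le\Psi(w^k)+\pi^kw^k .
\]
Hence $0\le\Psi(w^{k+1})-\Psi(w^k)\le\pi^k(w^k-w^{k+1})$ everywhere. Integrate and sum over $k<t$.
\end{IEEEproof}

\subsection{Elimination of the Profile}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:scale}]
Write $\pi=\pi^t$, and apply Lemma~\ref{lem:min} with $v=\max\{v^t,m(\theta\pi)\}$. Note that $\av{\pi v}\le\delta+1/\theta<\infty$. Since $\log x\le\theta x-1+\log(1/\theta)$,
\[
\av{\Psi(v^t)-\Psi(v)}\le\theta\bigl(\zeta_t+\av{\pi v}\bigr)-\delta+\delta\log\frac1\theta .
\]
Substituting \eqref{eq:budget} for the term $-\delta$ gives
\[
\av{\Psi(v^t)+\pi v^t-\Psi(v)-\theta\pi v}+(1-\theta)\zeta_t\le\delta\log\frac1\theta .
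\]
It remains to show that the integrand is at least $2I(\pi)-2I(\theta\pi)$. Where $v=m(\theta\pi)$, this follows from \eqref{eq:leg}. Where $v=v^t>m(\theta\pi)$, the integrand equals
\[
(1-\theta)\pi v^t\ge(1-\theta)\pi\,m(\theta\pi)\ge\int_{\theta\pi}^\pi m(y)\,dy=2I(\pi)-2I(\theta\pi).
\]
\end{IEEEproof}

\subsection{The Mellin Weight}
The following consequence is the form used in the converses. Near the critical rate, if few columns have low precision, then most columns must have very high precision.

\begin{proposition}\label{prop:master}
Under Assumption~\ref{as:prior} there are constants $\Pi\ge\max\{1,\pi_0\}$ and $C_0$, depending only on the prior, with the following property. For every profile and all $\sigma\ge0$, $\delta=d+\epsilon$ with $\epsilon\ge0$, $t\ge0$ and $K\ge1$,
\begin{equation}\label{eq:master}
\zeta_t+K^{-\beta}\,|\{\pi^t\le K\}|\le C_0\bigl(\epsilon+|\{\pi^t<\Pi\}|\bigr).
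\end{equation}
\end{proposition}
\begin{IEEEproof}
Since $0<\mathcal M(b)<\infty$, we can choose $\Pi\ge\max\{1,\pi_0\}$ such that
\begin{equation}\label{eq:Pi}
\int_0^\pi(g(y)-d)y^{b-1}dy\ge\int_\pi^\infty(g(y)-d)y^{b-1}dy\qquad\text{for all }\pi\ge\Pi .
\end{equation}
Since $g(0)=0$, we can choose $0<x_0<\min\{1,\pi_0\}$ such that
\begin{equation}\label{eq:x0}
\int_{x_0}^{\pi_0}(d-g(y))\frac{dy}y\ge1+\int_{\pi_0}^\infty(g(y)-d)\frac{dy}y .
\end{equation}
Put $z_0=x_0/K$ and
\[
w(z)=z^b+z^\beta-\min\{z,z_0\}^\beta .
\]
This weight is continuous and nondecreasing on $[0,1]$. It satisfies $w(0)=0$, $\int_0^1w\,dz\ge1/2$ and $\int_0^1w\,dz/z\le2\alpha$.

Because $2I'=m$, inequality \eqref{eq:scale} can be written as
\[
\int_\theta^1\Bigl(\av{g(z\pi^t)}-d+z\zeta_t-\epsilon\Bigr)\frac{dz}z\le0 .
\]
Integrate against $dw(\theta)$ and apply Fubini's theorem. We get
\begin{equation}\label{eq:weighted}
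\av{E_1(\pi^t)+E_2(\pi^t)}+\tfrac12\zeta_t\le2\alpha\epsilon,
\end{equation}
where
\[
E_1(\pi)=\int_0^1(g(z\pi)-d)(z^b+z^\beta)\frac{dz}z,\qquad
E_2(\pi)=\int_0^1(d-g(z\pi))\min\{z,z_0\}^\beta\frac{dz}z .
\]

We always have $E_1\ge-2\alpha$. For $\pi\ge\Pi$, the identity $\mathcal M(\beta)=0$ gives
\[
E_1(\pi)=\int_0^\pi(g(y)-d)\Bigl(\frac y\pi\Bigr)^b\frac{dy}y-\int_\pi^\infty(g(y)-d)\Bigl(\frac y\pi\Bigr)^\beta\frac{dy}y .
\]
In the second integral, $g\ge d$ and $(y/\pi)^\beta\le(y/\pi)^b$. Thus $E_1(\pi)\ge0$ by \eqref{eq:Pi}.

Next, $E_2(\pi)$ integrates $(d-g(z\pi))z^{\beta-1}$ against the positive nonincreasing function $\min\{1,z_0/z\}^\beta$. All partial integrals of the former are nonnegative by \eqref{eq:partial}, so $E_2\ge0$. Suppose now that $\pi_0\le\pi\le K$. Then $z_0\pi\le x_0$, so the weight $\min\{z,z_0\}^\beta$ equals $z_0^\beta$ whenever $z\pi\ge x_0$. The range $z\pi<x_0$ contributes a nonnegative amount. By \eqref{eq:x0},
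\[
E_2(\pi)\ge z_0^\beta\int_{x_0}^\pi(d-g(y))\frac{dy}y\ge z_0^\beta .
\]

Inserting these bounds in \eqref{eq:weighted} yields
\[
x_0^\beta K^{-\beta}\,|\{\Pi\le\pi^t\le K\}|+\tfrac12\zeta_t\le2\alpha\bigl(\epsilon+|\{\pi^t<\Pi\}|\bigr),
\]
which implies \eqref{eq:master}.
\end{IEEEproof}

\section{Proofs of the Design Theorems}\label{sec:cons}

\subsection{The Power-Law Profile}\label{sub:power}
If $s(r,u)=p(u)$, then $\omega^t$ is a number. With $x_t=\delta/\omega^t$, the recursion becomes
\begin{equation}\label{eq:sep}
\pi^t=x_tp,\qquad\omega^{t+1}=\sigma^2+\frac{\av{g(x_tp)}}\delta\,\omega^t .
\end{equation}
For bounded $F$, the substitution $\pi=xu^a$ gives
\begin{equation}\label{eq:subst}
\int_0^1F(xu^a)\,du=\frac{x^{-1/a}}a\int_0^xF(\pi)\pi^{1/a-1}\,d\pi .
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:power}]
Take $F=g-d$ in \eqref{eq:subst}. In the first case, \eqref{eq:partial} shows that
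\begin{equation}\label{eq:flat}
\int_0^1g(xu^a)\,du\le d\qquad\text{for all }x>0 .
\end{equation}
In the second case, \eqref{eq:flat} is proved in Appendix~\ref{app:mix}. The bound on $\omega^{t+1}$ now follows from \eqref{eq:sep}. Since $\omega^0\le\sigma^2+m(0)$, iteration gives
\[
\frac1{x_t}\le\frac{\sigma^2}{\delta-d}+\frac{m(0)}d\Bigl(\frac d\delta\Bigr)^t .
\]
Finally, $\int_0^\infty m(\pi)\pi^{1/a-1}d\pi<\infty$, because $a>1$ and $m(\pi)\le1/\pi$. Thus \eqref{eq:subst} with $F=m$ gives $D_t\le Cx_t^{-1/a}$.
\end{IEEEproof}

\subsection{Dynamic Range}\label{sub:range}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:range}]
For part 2, let $p(u)=\max\{u,\epsilon/2\}^\alpha$. By \eqref{eq:flat} and $0\le g\le1$, we have $\av{g(xp)}\le d+\epsilon/2<\delta$ for all $x$. By \eqref{eq:sep}, $\omega^t\to0$ geometrically, and so $D_t\to0$.

For part 1, write $\kappa=\kappa(s)$. From \eqref{eq:se}, $\sup\pi^k\le\kappa\inf\pi^k$. If $\inf\pi^k<\Pi$, it follows that
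\[
v^{k+1}\ge m(\kappa\Pi)\ge\frac d{\kappa\Pi}.
\]
Since $D_\infty=0$, there is a first time $t$ at which $\inf\pi^t\ge\Pi$. At that time $v^t\ge d/(\kappa\Pi)$, and this also holds if $t=0$. By \eqref{eq:budget} and $\delta\le2$, we get $\av{\pi^t}\le2\kappa\Pi/d$. Markov's inequality gives $|\{\pi^t\le K\}|\ge1/2$ for $K=4\kappa\Pi/d$. Now \eqref{eq:master} yields $K^{-\beta}\le2C_0\epsilon$, which is the claim.
\end{IEEEproof}

\subsection{Signal-to-Noise Ratio}\label{sub:snr}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:snr}]
Scaling $s$ and $\sigma^2$ together does not change $\pi^t$. For part 2 we may therefore take $\sigma^2=1/\snr$. Put
\[
u_0=\tfrac12\snr^{-1/(1+\alpha)},\qquad p(u)=\left(\frac{(u-u_0)_+}{1-u_0}\right)^\alpha\le1 .
\]
By \eqref{eq:flat}, $\av{g(xp)}\le(1-u_0)d$. Hence $\omega^{t+1}\le\sigma^2+(1-u_0)\omega^t$ and $\lim_tx_t\ge d\,u_0\snr$. By \eqref{eq:subst},
\[
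D_\infty\le u_0m(0)+C(u_0\snr)^{-\beta}\le C\snr^{-1/(1+\alpha)} .
\]
For Bernoulli--Gaussian priors, the same argument applies to $P_\infty$. Indeed, $\int_0^\infty e(\pi)\pi^{\beta-1}d\pi<\infty$ by \eqref{eq:H1} below and $\beta<1/2$.

For part 1, fix $t$ and set $\eta=\epsilon+|\{\pi^t<\Pi\}|$. By \eqref{eq:master}, $\eta>0$ and $\zeta_t\le C_0\eta$. We show that half of the columns have precision at most $\max\{\Pi,C\eta\,\snr\}$.

Let $L=8C_0/d$, and let $R$ be the set of rows with $\sigma^2/\omega^t(r)>L\eta$. Then $\delta|R|\le\zeta_t/(L\eta)\le d/8$. Split the integral in \eqref{eq:se} as $\pi^t=\pi_R+\pi_{R^c}$. We have
\[
\av{\pi_Rv^t}\le\delta|R|\le\frac d8,\qquad\av{\pi_{R^c}}\le\delta L\eta\,\snr\le2L\eta\,\snr .
\]
On $\{\pi^t\ge\Pi\}$ we have $v^t\ge m(\pi^t)\ge d/\pi^t$. Markov's inequality therefore gives
\[
|\{\pi^t\ge\Pi,\ \pi_R>\pi^t/2\}|\le\tfrac14,\qquad|\{\pi_{R^c}>8L\eta\,\snr\}|\le\tfrac14 .
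\]
Outside these two sets, $\pi^t\le K:=\max\{\Pi,16L\eta\,\snr\}$. By \eqref{eq:master}, $K^{-\beta}\le2C_0\eta$. So either $\eta\ge c$ or $\eta^{1+\beta}\ge c\,\snr^{-\beta}$. In both cases $\eta\ge c\,\snr^{-1/(1+\alpha)}$.

Finally, $|\{\pi^t<\Pi\}|\le D_t/m(\Pi)$. For Bernoulli--Gaussian priors it is also at most $P_t/e(\Pi)$, with $e(\Pi)>0$. Let $t\to\infty$.
\end{IEEEproof}

\subsection{Balanced Profiles}\label{sub:bal}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:bal}]
Since $D_t=\av{v^{t+1}}$, we may shift the index and assume $\av{v^t}\le c$. Put
\[
v_*=m(\pi_0),\qquad v=\max\{v^t,v_*\},\qquad\tau=\epsilon/\snr .
\]
Let $\mathsf P_r$ denote averaging over $u$ with density $s(r,u)/\bar s(r)$. For $V\ge V'\ge0$ and $n>0$,
\[
\frac{n+V}{n+V'}\le\max\Bigl\{1,\frac\tau n\Bigr\}\,\frac{\tau+V}{\tau+V'} .
\]
Apply this with $n=\sigma^2/\bar s(r)$. Then bound the logarithm of the numerator by its tangent at $v_*$, and that of the denominator by Jensen's inequality. This gives
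\[
\log\frac{\omega[v](r)}{\omega^t(r)}
\le\frac{\tau\bar s(r)}{\sigma^2}+\log\frac{\tau+\mathsf P_rv}{\tau+\mathsf P_rv^t}
\le\frac{\tau\bar s(r)}{\sigma^2}+\mathsf P_rF,
\qquad
F:=\log\frac{\tau+v_*}{\tau+v^t}+\frac{v-v_*}{v_*}.
\]
By Lemma~\ref{lem:min}, $\av{\Psi(v^t)-\Psi(v)}\le\delta\epsilon+\av{\lambda F}$. Balance implies $\av{|\lambda-d|}\le3\epsilon$, and $|F|\le C+\log(1/\tau)$. Hence
\begin{equation}\label{eq:bal}
\av{\Psi(v^t)-\Psi(v)-dF}\le C\epsilon\bigl(1+\log(\snr/\epsilon)\bigr).
\end{equation}

Where $v^t>v_*$, the integrand is at least $-m(0)/v_*$. Where $v^t\le v_*$, we have $F\le\log(v_*/v^t)$. By \eqref{eq:leg}, the integrand there is at least
\[
\int_{v^t}^{v_*}\bigl(g(m^{-1}(z))-d\bigr)\frac{dz}z .
\]
This is nonnegative, and it is at least a constant $c_1>0$ if $v^t\le v_*/2$. Since $|\{v^t>v_*/2\}|\le2\av{v^t}/v_*$, the left side of \eqref{eq:bal} is at least $c_1/2$ when $c$ is small. The claim follows for all small $\epsilon$.
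\end{IEEEproof}

\section{Proof of the Converse for Arbitrary Matrices}\label{sec:all}
Rescale so that $\sigma=1$. Let $S$ be the support of $\bm x$, let $S_j=\bm1\{j\in S\}$, and let $\bm A_S$ consist of the columns $\bm a_j$ with $j\in S$. For $z\in(0,1]$, define
\[
\bm y_z=\bm A\bm x+z^{-1/2}\bm w,\qquad H(z)=H(S\mid\bm y_z),
\]
and the cavity precisions
\[
\pi_j(z)=z\,\bm a_j^{\mathsf T}\bigl(\bm I+z\bm A_{S\setminus j}\bm A_{S\setminus j}^{\mathsf T}\bigr)^{-1}\bm a_j .
\]
Each $\pi_j(z)$ is independent of $S_j$. Expectations over $S$ are finite sums.

\subsection{Three Finite-Dimensional Inequalities}
\begin{lemma}\label{lem:three}
The function $H$ is locally absolutely continuous on $(0,1]$, and
\begin{align}
0\le z\pi_j'(z)&\le\pi_j(z)\le z\|\bm a_j\|^2,\label{eq:speed}\\
H(z)&\ge\sum_j\E H_1(\pi_j(z)),\label{eq:site}\\
-2zH'(z)&\le\epsilon N+\sum_j\E\frac\rho{1+\pi_j(z)}\qquad\text{for almost every }z.\label{eq:rate}
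\end{align}
\end{lemma}
\begin{IEEEproof}
By the spectral theorem, $\pi_j(z)=\sum_k\xi_k^2\,z/(1+z\mu_k)$ with $\mu_k\ge0$ and $\sum_k\xi_k^2=\|\bm a_j\|^2$. This gives \eqref{eq:speed}.

By the chain rule, and because conditioning reduces entropy,
\[
H(z)\ge\sum_jH(S_j\mid\bm y_z,S\setminus j).
\]
Given $S\setminus j$, the vector $\bm y_z-\bm a_jx_j$ is Gaussian and independent of $x_j$, with covariance $z^{-1}\bm I+\bm A_{S\setminus j}\bm A_{S\setminus j}^{\mathsf T}$. The observation is therefore equivalent to a scalar Gaussian channel for $x_j$ with precision $\pi_j(z)$. This proves \eqref{eq:site}.

Write $\mathsf h$ for differential entropy. Then $H(z)=H(S)-\mathsf h(\bm y_z)+\mathsf h(\bm y_z\mid S)$. Adding independent noise cannot decrease entropy, so $-\mathsf h(\bm y_z)$ is nondecreasing in $z$. Up to an additive constant,
\[
\mathsf h(\bm y_z\mid S)=\tfrac12\E\log\det(z^{-1}\bm I+\bm A_S\bm A_S^{\mathsf T}).
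\]
Together with data processing, this gives, for $z_1<z_2$,
\[
0\le H(z_1)-H(z_2)\le\frac12\int_{z_1}^{z_2}\E\Tr(\bm I+z\bm A_S\bm A_S^{\mathsf T})^{-1}\,\frac{dz}z .
\]
In particular, $H$ is locally absolutely continuous. The two Gram matrices of $\bm A_S$ have the same nonzero eigenvalues. Combining this with the Schur-complement formula gives
\[
\Tr(\bm I+z\bm A_S\bm A_S^{\mathsf T})^{-1}
=M-\#S+\Tr(\bm I+z\bm A_S^{\mathsf T}\bm A_S)^{-1}
=M-\#S+\sum_j\frac{S_j}{1+\pi_j(z)} .
\]
Taking expectations proves \eqref{eq:rate}.
\end{IEEEproof}

\subsection{A Monotone Quantity}
Define the scalar functions
\[
\psi(\pi)=2\beta H_1(\pi)-\frac\rho{1+\pi},\qquad
V(\pi)=-\int_0^1\psi(z\pi)z^{\beta-1}\,dz .
\]

\begin{lemma}\label{lem:V}
We have $0\le V\le CH_1$ on $[0,\infty)$, and $\beta V(0)+\psi(0)=0$. On $(0,\infty)$, the function $V$ is continuously differentiable and $\pi V'=-\beta V-\psi\le0$.
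\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:bg}.
\end{IEEEproof}

\begin{proposition}\label{prop:mono}
For every matrix $\bm A$, the function
\[
Q(z)=z^\beta\Bigl[2H(z)+\sum_j\E V(\pi_j(z))+\alpha\epsilon N\Bigr]
\]
is nondecreasing on $(0,1]$.
\end{proposition}
\begin{IEEEproof}
Since $V'\le0$ and $z\pi_j'\le\pi_j$,
\[
z\frac d{dz}V(\pi_j)\ge\pi_jV'(\pi_j)=-\beta V(\pi_j)-\psi(\pi_j).
\]
If $\bm a_j=\bm0$, the first and last expressions both vanish. Using \eqref{eq:site} and \eqref{eq:rate}, we obtain almost everywhere
\begin{align*}
z^{1-\beta}Q'(z)
&\ge2\beta H(z)+2zH'(z)+\epsilon N-\sum_j\E\psi(\pi_j)\\
&\ge\sum_j\E\Bigl[2\beta H_1(\pi_j)-\frac\rho{1+\pi_j}-\psi(\pi_j)\Bigr]=0 .
\end{align*}
Since $Q$ is locally absolutely continuous, it is nondecreasing.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:all}]
Take $z=1/\snr$. Then $\sum_jz\|\bm a_j\|^2\le M\le2N$. By \eqref{eq:speed}, at least half of the columns have $\pi_j(z)\le4$ for every $S$. Using \eqref{eq:site} and $V\ge0$,
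\[
Q(z)\ge\snr^{-\beta}NH_1(4).
\]
On the other hand, $V\le CH_1$ and \eqref{eq:site} give $Q(1)\le CH(1)+\alpha\epsilon N$. Subadditivity of entropy, Fano's inequality and concavity of $h$ give $H(1)\le Nh(P)$. The theorem now follows from $Q(z)\le Q(1)$.
\end{IEEEproof}

\section{Conclusion}
Under Assumption~\ref{as:prior}, one exponent determines how closely the state evolution of message passing can approach the information dimension with a given dynamic range or SNR. Power laws on the columns attain both optima up to constants. Polynomial SNR requires an uneven design, in which some columns receive less than the share $d$ of the measurements.

For Bernoulli--Gaussian support recovery, no matrix and decoder can improve the SNR exponent $\alpha+1$ by more than one. We have not determined whether any improvement is possible. It also remains open whether the all-matrix converse extends to non-Gaussian continuous components, and whether diagonal EP attains the same exponents as AMP.

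\appendices
\section{The Bernoulli--Gaussian Scalar Channel}\label{app:bg}
Put $\nu=1+\pi$, and let $\varphi_\nu$ be the $\mathcal N(0,\nu)$ density. Define $f_1=\rho\varphi_\nu$ and $f_0=(1-\rho)\varphi_1$. Then
\[
H_1(\pi)=\int\Phi(f_1,f_0)\,dy,\qquad
\Phi(p,q)=p\log\Bigl(1+\frac qp\Bigr)+q\log\Bigl(1+\frac pq\Bigr).
\]
Given $X\ne0$ and $Y_\pi=y$, the signal is Gaussian with mean $\sqrt\pi\,y/\nu$ and variance $1/\nu$. The law of total variance gives
\begin{equation}\label{eq:mbg}
m(\pi)=\frac\rho\nu+\frac\pi{\nu^2}B(\pi),\qquad B(\pi)=\int y^2\frac{f_1f_0}{f_1+f_0}\,dy .
\end{equation}

\subsection{Monotonicity and Single Crossing}
Both $\Phi(p,q)$ and $pq/(p+q)$ are homogeneous of degree one and increasing in each argument. For each $y$, both $\sqrt\nu f_1(y)$ and $\sqrt\nu f_0(y)$ are nondecreasing in $\nu$. Hence
\begin{equation}\label{eq:incr}
\sqrt\nu\,H_1\quad\text{and}\quad\sqrt\nu\,B\quad\text{are positive and increasing in }\pi .
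\end{equation}
By \eqref{eq:mbg},
\[
\nu\,(g-\rho)=-\rho+\frac{\pi^2}{\nu^{3/2}}\,\sqrt\nu B .
\]
The factor $\pi^2/\nu^{3/2}$ increases strictly from $0$ to $\infty$. Thus $g-\rho$ changes sign exactly once, from negative to positive.

\subsection{Decay and the Mellin Transform}
We claim that
\begin{equation}\label{eq:H1}
c\,\nu^{-1/2}(1+\log\nu)^{3/2}\le H_1(\pi)\le C\,\nu^{-1/2}(1+\log\nu)^{3/2}.
\end{equation}
By continuity and positivity, it suffices to consider large $\nu$. On $y^2\le4\log\nu$, the function $f_1$ is of order $\nu^{-1/2}$. Hence
\[
\Phi(f_1,f_0)\le f_1\log(1+1/f_1)+f_1\le C\nu^{-1/2}\log\nu .
\]
Elsewhere, $\log(1+x)\le\sqrt x$ gives $\Phi(f_1,f_0)\le2\sqrt{f_1f_0}\le Ce^{-y^2/4}$, and this region contributes $O(1/\nu)$. For the lower bound, restrict to $y^2\le\frac12\log\nu$. There $f_0/f_1\ge c\nu^{1/4}$, so $\Phi(f_1,f_0)\ge c\nu^{-1/2}\log\nu$. This proves \eqref{eq:H1}.

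The chain rule gives $I(\pi)=h(\rho)-H_1(\pi)+\frac\rho2\log\nu$. Therefore $g-\rho=-2\pi H_1'-\rho/\nu$. For $0<\gamma<1/2$, integration by parts yields
\begin{equation}\label{eq:mellin}
\mathcal M(\gamma)=\int_0^\infty\Bigl(2\gamma H_1(\pi)-\frac\rho{1+\pi}\Bigr)\pi^{\gamma-1}\,d\pi .
\end{equation}
By \eqref{eq:H1}, this is finite and tends to $+\infty$ as $\gamma\uparrow1/2$. So Assumption~\ref{as:prior} holds with some $b<1/2$, and $\alpha>2$.

By \eqref{eq:mellin}, $\int_0^\infty\psi(\pi)\pi^{\beta-1}d\pi=0$. By \eqref{eq:incr}, $\nu\psi=2\beta\nu H_1-\rho$ is strictly increasing. Hence $\psi$ is first negative and then positive. In particular, $\psi(0)<0$, which says that $\alpha>2h(\rho)/\rho$. This proves Proposition~\ref{prop:bg}.

\subsection{Proof of Lemma~\ref{lem:V}}
Differentiating $\pi^\beta V(\pi)=-\int_0^\pi\psi(y)y^{\beta-1}dy$ gives $\pi V'=-\beta V-\psi$. The identity at zero is immediate. Since the integral over $(0,\infty)$ vanishes, we also have
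\begin{equation}\label{eq:Vtail}
V(\pi)=\int_1^\infty\psi(z\pi)z^{\beta-1}\,dz,\qquad\pi>0 .
\end{equation}

On the interval where $\psi<0$, the function $\psi=(\nu\psi)/\nu$ is increasing. There $\beta V(\pi)$ is a weighted average of $-\psi$ over $[0,\pi]$, so $\beta V(\pi)\ge-\psi(\pi)>0$. Where $\psi(\pi)\ge0$, equation \eqref{eq:Vtail} gives $V(\pi)\ge0$. In both cases $V\ge0$ and $\beta V+\psi\ge0$.

For $\pi\ge1$ and $z\ge1$, the bounds \eqref{eq:H1} imply
\[
H_1(z\pi)\le CH_1(\pi)\,z^{-1/2}(1+\log z)^{3/2}.
\]
Since $\psi\le2\beta H_1$ and $\beta<1/2$, equation \eqref{eq:Vtail} gives $V\le CH_1$ on $[1,\infty)$. On $[0,1]$, the function $V$ is bounded and $H_1\ge H_1(1)>0$. This completes the proof.

\section{Mixtures of Atoms and a Bounded Density}\label{app:mix}
We prove \eqref{eq:flat} in the second case of Theorem~\ref{thm:power}. Let $R=X+Z/\sqrt\pi$ and $T=\pi^{1/10}$. Take $\pi$ so large that the intervals of radius $T/\sqrt\pi$ around the atoms are disjoint. Let $\widehat X$ be the corresponding atom if $R$ lies in one of these intervals, and let $\widehat X=R$ otherwise.

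If $X$ is an atom, then $\pi(\widehat X-X)^2\le4Z^2\bm1\{|Z|>T\}$, which has expectation $O(T^{-2})$. Suppose instead that $X$ is drawn from the density. Conditionally on $Z$, the probability that $R$ lies in one of the intervals is $O(T/\sqrt\pi)$. On that event $\pi(\widehat X-X)^2\le2Z^2+2T^2$, and off it this quantity equals $Z^2$. Therefore
\[
g(\pi)\le d+C\pi^{-1/5}.
\]
Since $g\le1$, this holds for all $\pi>0$ after enlarging $C$.

Choose $\pi_1>0$ with $g\le d/2$ on $[0,\pi_1]$, and put $\gamma=1/a\le1/10$. The integral $\int_0^x(g-d)\pi^{\gamma-1}d\pi$ is negative for $0<x\le\pi_1$. For $x>\pi_1$, it is at most
\[
\pi_1^\gamma\Bigl(-\frac d{2\gamma}+10C\pi_1^{-1/5}\Bigr),
\]
which is negative for large $a$. By \eqref{eq:subst}, this proves \eqref{eq:flat}.

\begin{thebibliography}{99}
\bibitem{XS26} F.~Xiao and D.~T.~M. Slock, ``Gaussian-process dynamics of diagonal expectation propagation under variance-profile Gaussian measurements,'' arXiv:2606.04531, 2026.
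\bibitem{WV12} Y.~Wu and S.~Verd\'u, ``Optimal phase transitions in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~10, 2012.
\bibitem{DMM09} D.~L. Donoho, A.~Maleki, and A.~Montanari, ``Message-passing algorithms for compressed sensing,'' \emph{Proc. Natl. Acad. Sci. U.S.A.}, vol.~106, no.~45, 2009.
\bibitem{BM11} M.~Bayati and A.~Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, 2011.
\bibitem{KMSSZ12} F.~Krzakala, M.~M\'ezard, F.~Sausset, Y.~F. Sun, and L.~Zdeborov\'a, ``Statistical-physics-based reconstruction in compressed sensing,'' \emph{Phys. Rev. X}, vol.~2, 021005, 2012.
\bibitem{DJM13} D.~L. Donoho, A.~Javanmard, and A.~Montanari, ``Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, 2013.
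\bibitem{RG12} G.~Reeves and M.~Gastpar, ``The sampling rate-distortion tradeoff for sparsity pattern recovery in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~5, 2012.
\bibitem{RG13} G.~Reeves and M.~Gastpar, ``Approximate sparsity pattern recovery: Information-theoretic lower bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~6, 2013.
\bibitem{JM13} A.~Javanmard and A.~Montanari, ``State evolution for general approximate message passing algorithms, with applications to spatial coupling,'' \emph{Inf. Inference}, vol.~2, no.~2, 2013.
\bibitem{BHX25} Z.~Bao, Q.~Han, and X.~Xu, ``A leave-one-out approach to approximate message passing,'' \emph{Ann. Appl. Probab.}, vol.~35, no.~4, 2025.
\bibitem{CMT04} G.~Caire, R.~R. M\"uller, and T.~Tanaka, ``Iterative multiuser joint decoding: Optimal power allocation and low-complexity implementation,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~9, 2004.
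\bibitem{JB14} A.~Joseph and A.~R. Barron, ``Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~2, 2014.
\bibitem{RGV17} C.~Rush, A.~Greig, and R.~Venkataramanan, ``Capacity-achieving sparse superposition codes via approximate message passing decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~3, 2017.
\bibitem{ZD14} X.~Zhao and W.~Dai, ``Power allocation in compressed sensing of non-uniformly sparse signals,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2014.
\bibitem{YJNP14} A.~Yedla, Y.-Y. Jian, P.~S. Nguyen, and H.~D. Pfister, ``A simple proof of Maxwell saturation for coupled scalar recursions,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, 2014.
\bibitem{GSV05} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, 2005.
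\bibitem{GWSV11} D.~Guo, Y.~Wu, S.~Shamai, and S.~Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011.
\bibitem{BMN20} R.~Berthier, A.~Montanari, and P.-M. Nguyen, ``State evolution for approximate message passing with non-separable functions,'' \emph{Inf. Inference}, vol.~9, no.~1, 2020.
\end{thebibliography}

\end{document}
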